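# On the Universality of Local Minimizers of the t-SNE Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which pictures can be drawn by local minimizers of the t-SNE energy on a large sample. Let $X_1,\dots,X_n$ be drawn from any density that is bounded above and below on a bounded Lipschitz domain. Let the perplexity be a sufficiently large constant, and let the embedding dimension be two or three. We prove that for *every* measurable map $f$, with probability tending to one, the original t-SNE energy has a local minimizer which, up to a similarity, places all but $o(n)$ of the points $X_i$ within $o(1)$ of $f(X_i)$. Its Kullback–Leibler divergence is within $o(1)$ of the global minimum. Consequently local minimizers are asymptotically dense among all couplings of the data with the embedding space, and every clustering, true or false, is displayed by one of them. For every fixed perplexity greater than one, the same picture appears throughout an open set of embeddings that the gradient flow cannot leave. We also show that this universality fails in embedding dimension five and higher.

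## 1 Introduction

A t-SNE plot [15] is produced by running a descent method on a non-convex energy. In general one can only hope that the output is close to a local minimizer. Since users read clusters and their relative positions from such plots, it is important to know what local minimality guarantees.

Experiments suggest that it guarantees little: segments break, grids twist, and homogeneous data split into islands [9, 14, 18]. Haridas and Murray [9] began a rigorous study of these effects. They pose the problem on the space $\Pi(\mu)$ of couplings, meaning probability measures on $\mathbb R^d\times\mathbb R^m$ whose first marginal is the data distribution $\mu$. For radially symmetric $\mu$, and conditionally on two conjectures, they construct infinitely many critical points. They leave open whether these critical points are stable.

Here we ask which elements of $\Pi(\mu)$ are large-sample limits, up to similarities, of *local minimizers*. In the dimensions used for visualization, and for any sufficiently large fixed perplexity, the answer is **all of them**. No symmetry is assumed, and the data are not altered. The paper is organized as follows.

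1. In Section 2 we rewrite the energy as a sum of pair potentials. In Section 3 we show that a simplex of small groups of points can trap another small group by repulsion alone. We call the resulting object a *staple*, since it fastens together points that may be far apart in the data.
2. In Section 4 we show that a random sample contains the parts for a large number of staples, spread throughout the domain.
3. In Section 5 we prove that every sufficiently sparse choice of staples is realized by a local minimizer of nearly optimal energy (Theorem 9).
4. In Section 6 we arrange the staples into a frame whose equilibrium shape we can prescribe. This gives the main result, Theorem 13, and its consequence for couplings, Corollary 14.
5. In Section 7 we prove that for $m\ge5$ every local minimizer obeys an inequality across every cut of the data. This rules out universality in those dimensions.

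The results are asymptotic. The parts of a staple are rare, so the proof needs very large $n$, and the energy barriers it provides have order $1/n$. We use the untruncated affinities of [15]. We do not claim that standard initializations find these minimizers, and we do not address the two conjectures of [9]. What follows is that local minimality and a nearly optimal objective value, even together, place no constraint on the large-scale picture.

### 1.1 Related Literature

Positive results for t-SNE mostly concern the early exaggeration phase on well-clustered data [2, 5, 14]. Existence of minimizers and large data limits are studied in [3, 6, 10, 16]. Li and Mossel [13] identify failures of global minimizers on high-dimensional inputs.

Besides [9], two rigorous works are close to ours. Calder, Huang, Murray and Pickarski [6] show that when $d=m=1$ a continuum limit of t-SNE has infinitely many discontinuous minimizers in a relaxed sense. Bergam, Snoeck and Verma [4] show that very different inputs can share a stationary output, and that every stationary output arises from some input close to a regular simplex. They construct the input to suit the output. In our setting the input is an ordinary random sample, and the outputs are local minimizers of its finite-sample energy.

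On the empirical side, Kobak and Linderman [12] found that initialization governs the global arrangement of a plot. Yang, Chen and Corander [19] found that a lower objective value need not give a better picture. Chari and Pachter [7] trained an autoencoder to embed data in prescribed shapes with quality scores comparable to those of t-SNE. Our theorem shows that the t-SNE energy itself has local minimizers of every shape.

Several of our tools are borrowed. The auxiliary scale in Section 2.2 is a known device [20]. We use randomly shifted dyadic grids as in [1], canonical paths as in [11], and the repeated occurrence of a rare local pattern in the spirit of [17]. The effective energy in Section 6 is a finite version of the zero homogeneous energy discussed in [9]. Section 7 is a quantitative form of Earnshaw's argument [8].

## 2 Energetic models

### 2.1 The original formulation

Given data $x_1,\dots,x_n\in\mathbb R^d$ and a perplexity $\kappa$, set

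$$p_{j|i}=\frac{e^{-\beta_i|x_i-x_j|^2}}{\sum_{k\ne i}e^{-\beta_i|x_i-x_k|^2}},\qquad -\sum_{j\neq i}p_{j|i}\log p_{j|i}=\log\kappa .$$

If $x_i$ has a unique nearest neighbor, the entropy decreases strictly in $\beta_i$ from $\log(n-1)$ to $0$. Thus $\beta_i$ is well defined for $1<\kappa<n-1$. For $Y\in(\mathbb R^m)^n$ the t-SNE energy is

$$\mathrm{KL}(Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad q_{ij}=\frac{(1+|Y_i-Y_j|^2)^{-1}}{\sum_{k\ne l}(1+|Y_k-Y_l|^2)^{-1}}.$$

### 2.2 A pair potential formulation

We call an unordered pair $\{i,j\}$ a *bond*, with *weight* $a_{ij}=p_{j|i}+p_{i|j}\le2$. Sums without indices run over bonds, so $\sum a_{ij}=n$. For disjoint sets of indices, $a(S,S')$ denotes the total weight between them.

A *state* is a pair $(y,s)$ with $y\in(\mathbb R^m)^n$ and $s>0$. Its energy is

$$E(y,s)=\sum\Big(a_{ij}\log\frac1{w_{ij}}+w_{ij}\Big),\qquad w_{ij}=\frac1{s+|y_i-y_j|^2}.$$

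The first term is the attraction and the second is the repulsion. Put

$$s(Y)=\frac1n\sum\frac1{1+|Y_i-Y_j|^2},\qquad \varphi(t)=\log t+\frac1t-1.$$

The function $\varphi$ decreases to $\varphi(1)=0$ and then increases. Direct substitution gives

$$E(\sqrt s\,Y,s)=n\,\mathrm{KL}(Y)+E_0+n\,\varphi\big(s/s(Y)\big),\tag{2.1}$$

where $E_0$ depends only on the data. Hence the local minimizers of $E$ are exactly the states $(\sqrt{s(Y)}\,Y,s(Y))$ with $Y$ a local minimizer of $\mathrm{KL}$.

**Lemma 1.**

(a) *$E\ge n\log s$ and $E\ge\frac12\sum w_{ij}-n$.*

(b) *Changing $y_i-y_j$ by a vector of length at most $r$ raises $\log(1/w_{ij})$ by at most $2\log(1+r\sqrt{w_{ij}})$.*

(c) *Replacing $s$ by $s+1/n$ raises $E$ by at most $\frac2n\sum w_{ij}$.*

(d) *Let $m\ge2$, $s\ge1/n$ and $0<r\le n^2$. If a random vector $v\in\mathbb R^m$ has density $O(r^{-m})$, then $\mathbb E\,(s+|v|^2)^{-1}\le C\log n/(s+r^2)$.*

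*Proof.* For (a), use $w_{ij}\le1/s$, and note that $a\log(1/w)+w/2\ge a(1-\log 2a)\ge-a$ when $0<a\le2$. Part (b) holds because $w_{ij}^{-1/2}$ is a 1-Lipschitz function of $y_i-y_j$. Part (c) follows from $\log(1+w/n)\le w/n$. Part (d) is trivial if $r^2\le s$. Otherwise the expectation is at most $r^{-2}+Cr^{-m}\int_{|v|\le r}(s+|v|^2)^{-1}dv\le Cr^{-2}\log(2+r^2/s)$. ∎

### 2.3 Assumptions

**(I)** The set $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded and open with Lipschitz boundary. It need not be connected. The points $X_i$ are i.i.d. from a measure $\mu$ on $\Omega$ whose density lies between two positive constants.

**(II)** The perplexity $\kappa>1$ is fixed.

**(III)** The embedding dimension is $m\in\{2,3\}$. This assumption is dropped in Section 7.

The weights are invariant under similarities of the data, so we work with $x_i=n^{1/d}X_i\in\Omega_n:=n^{1/d}\Omega$. Throughout, $n$ is large and

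$$\lambda=\log\log n,\qquad\delta=\frac1{30d}.$$

Constants $c,C>0$ never depend on $n$. Unless stated otherwise they may depend on $\mu$, $\kappa$ and the target picture. "With high probability" means with probability tending to one.

## 3 Cages and staples

The following definitions involve integers $k_0<k_1$ and positive constants $a_*,\alpha$, which are fixed in Section 4.2.

Call a set $S$ of indices *loose* if $a(S,S^c)\le\log^{-2}n$.

- A **bead** is a loose set of $k_0$ indices whose internal bonds all have weight greater than $a_*$.
- A **cage** is a loose set divided into $m+1$ parts of $k_1$ indices each. Bonds within a part have weight greater than $a_*$. The total weight between any two parts lies in $(\alpha-\alpha^2,\alpha+\alpha^2)$.
- A **staple** is the disjoint union $G$ of a cage and a bead.

A staple thus has $m+2$ parts. We write $E_G$ for the sum of the terms of $E$ internal to $G$, omitting the attraction between the cage and the bead. The next lemma shows that the cage holds the bead without that attraction.

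**Lemma 2.** *Assume (III). Given $k_0$, there is $k_1>k_0$ with the following property. For all $a_*>0$ and $s_1\ge1$, and all sufficiently small $\alpha$, there exist $\Delta\in(0,1)$ and a closed set $W$ of configurations of a staple such that:*

(a) *$W$ is invariant under isometries of $\mathbb R^m$ and has nonempty interior, and its elements have uniformly bounded diameter;*

(b) *for every staple $G$, every $s\in(0,s_1]$ and every $y\in\partial W$, there is $y'\in W$ with $E_G(y',s)\le E_G(y,s)-\Delta$.*

*Proof.* We first treat the parts as points $\zeta_0,\dots,\zeta_m,\zeta_*$, where $\zeta_*$ represents the bead. Let $\bar\zeta$ be the barycenter of $\zeta_0,\dots,\zeta_m$, and define

$$F=F_1+\frac{k_0}{k_1}F_2,\qquad F_1=\sum_{0\le u<v\le m}\varphi(|\zeta_u-\zeta_v|^2),\qquad F_2=\sum_{u=0}^m|\zeta_u-\zeta_*|^{-2}.$$

Let $\zeta^0$ be a regular simplex with unit edges, with $\zeta_*=\bar\zeta$. Write $\varrho$ for its circumradius and $e_u$ for the unit vectors from its center to its vertices. At $\zeta^0$ the gradient of $F_2$ in $\zeta_*$ vanishes, and its Hessian is

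$$\varrho^{-4}\sum_u(8e_ue_u^{T}-2I)=\varrho^{-4}(m+1)\Big(\frac8m-2\Big)I.$$

This is positive definite because $m\le3$. Set

$$W_0=\big\{\zeta:\ \big||\zeta_u-\zeta_v|-1\big|\le r_1\text{ for all }u<v,\quad|\zeta_*-\bar\zeta|\le r_2\big\}.$$

Choose first $r_2$ and then $r_1$ so small that all mutual distances on $W_0$ exceed $1/4$, and $F_2>F_2(\zeta^0)$ on the face $|\zeta_*-\bar\zeta|=r_2$. On the other faces $F_1$ is bounded below by a positive constant. The set $W_0$ is compact modulo translations. So for $k_1$ large there is $c_0>0$ such that $F\ge F(\zeta^0)+2c_0$ on every face.

Next consider the internal energy of one part. Each of its terms is at least $-2$, and a bond of length $r\ge1$ contributes at least $a_*\log r^2$. In the *standard* configuration, with the points at unit spacing on a line, the internal energy is bounded above in terms of $k_1$ and $s_1$. Hence there is $R_0>k_1$, independent of $\alpha$, such that every configuration of diameter $R_0$ has internal energy at least $1$ more than the standard one.

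Let $W$ consist of the configurations in which every part has diameter at most $R_0$ and the centroids of the parts equal $k_1\alpha^{-1/2}\zeta$ for some $\zeta\in W_0$. Then (a) holds. On $W$, two points in different parts $u,v$ satisfy $1/w_{ij}=k_1^2\alpha^{-1}|\zeta_u-\zeta_v|^2(1+O(\sqrt\alpha))$. The terms of $E_G$ between different parts therefore sum to

$$\text{const}+\alpha F(\zeta)+O(\alpha^{3/2}),$$

where the constant does not depend on the configuration.

On $\partial W$, one of the defining inequalities is an equality. If it is an inequality of $W_0$, translating the parts so that $\zeta=\zeta^0$ gains at least $c_0\alpha$. If some part has diameter $R_0$, replacing it by a standard configuration with the same centroid gains at least $1-O(\alpha^{3/2})$. We take $\Delta=c_0\alpha$. ∎

## 4 Affinities of a random sample

In the probability estimates of this section we replace the sample by a Poisson process with the same intensity. Every exceptional event will have probability $o(n^{-1/2})$. The process has exactly $n$ points with probability at least $cn^{-1/2}$, so the conclusions hold with high probability for the original sample.

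### 4.1 A priori estimates

Let $r_i$ and $R_i$ be the distances from $x_i$ to its nearest and its $\lceil3\kappa\rceil$-th nearest neighbor. Put $Z_i(\beta)=\sum_{j\ne i}e^{-\beta(|x_i-x_j|^2-r_i^2)}\ge1$. The entropy constraint implies $1/Z_i(\beta_i)=\max_jp_{j|i}\ge1/\kappa$. It follows that

$$p_{j|i}\ge\kappa^{-1}e^{-\beta_i|x_i-x_j|^2},\qquad\beta_i\ge R_i^{-2},\qquad p_{j|i}\le e^{1-|x_i-x_j|^2/R_i^2}.\tag{4.1}$$

The second inequality comes from summing the first over the $\lceil3\kappa\rceil$ nearest neighbors. The third is trivial when $|x_i-x_j|\le R_i$, and otherwise follows from the second. Jensen's inequality also gives

$$\kappa\le\Big(\sum_j\sqrt{p_{j|i}}\Big)^2=\frac{Z_i(\beta_i/2)^2}{Z_i(\beta_i)}.\tag{4.2}$$

Let $N_i(r)$ count the other sample points within distance $r$ of $x_i$. Let $t_i\in\{1,2,4,\dots\}$ be minimal such that, for every power of two $r\ge t_i$, the count $N_i(r)$ is within a factor two of the intensity of $B(x_i,r)$. By (I), we have $N_i(r)\le Cr^d$ for all $r\ge t_i$, and $N_i(r)\ge cr^d$ for $t_i\le r\le\operatorname{diam}\Omega_n$.

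**Lemma 3.** *With high probability, every unit ball contains at most $\log n$ sample points, all $t_i$ and $R_i$ are at most $\log^2n$, and $\sum_it_i^{2d}\le Cn$. Here $C$ does not depend on $\kappa$.*

*Proof.* The first claim follows from the Poisson tail bound and a union bound over unit cubes. For a point added at a given location, the condition at radius $r\le\operatorname{diam}\Omega_n$ fails with probability at most $2e^{-cr^d}$, and at larger radii with probability at most $2e^{-cn}$. By the Mecke formula, outside an event of probability $n^{-10}$ no sample point has a failure at a radius above $\frac12\log^2n$. This proves the second claim.

It also lets us compute $t_i$ using only radii up to $\log^2n$. With this truncation, the sums of $t_i^{2d}$ over the unit lattice cubes have bounded second moments. They are independent for cubes at distance more than $3\log^2n$. Chebyshev's inequality proves the last claim, with failure probability $O(n^{-1}\log^{2d}n)$. ∎

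We work on this event from now on.

**Lemma 4.** *There is $C_1$, independent of $\kappa$, such that*

$$\sum a_{ij}^2\le\frac{C_1n}\kappa,\qquad\inf E\le n\Big(\frac{21}{20}\log\kappa+C_1\Big).$$

*Proof.* All constants in this proof are independent of $\kappa$.

Fix $i$ and put $\tau=\max(\beta_i^{-1/2},t_i)$. Since $r_i\le t_i$, we have $Z_i(\beta_i/2)\le C\tau^d$. If $\tau=t_i$, then (4.2) gives $\kappa\le Ct_i^{2d}$. Otherwise $Z_i(\beta_i)\ge e^{-1}N_i(\tau)\ge c\tau^d$, and (4.2) gives $\kappa\le CZ_i(\beta_i)$. In both cases $\max_jp_{j|i}\le Ct_i^{2d}/\kappa$. Since $\sum a_{ij}^2\le2\sum_i\max_jp_{j|i}$, the first bound follows.

Conditional probabilities decrease with distance, so $p_{j|i}\,N_i(|x_i-x_j|)\le1$. Therefore

$$d\log_+|x_i-x_j|\le\log(1/p_{j|i})+d\log t_i+C.$$

Multiplying by $p_{j|i}$ and summing gives

$$d\sum a_{ij}\log_+|x_i-x_j|\le n(\log\kappa+C).\tag{4.3}$$

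We now build a planar embedding. Translate so that $\Omega_n\subset[0,2^N)^d$, and let $\xi$ be uniform in $\{0,\dots,2^N-1\}^d$. For a lattice point $z$ of this cube, interleave the binary digits of the coordinates of $z+\xi$, and write the resulting integer as $\sum_ke_k4^k$. Identify the digits $0,1,2,3$ with the points of $\{0,1\}^2$, with $0$ at the origin. Set

$$\psi(z)=\sum_kb^ke_k,\qquad b=2^{21/20},\qquad y_i=\psi(\lfloor x_i\rfloor),\qquad s=1.$$

If $k$ is the highest digit at which the integers for $z$ and $z'$ differ, then $|\psi(z)-\psi(z')|\asymp b^k$, because $b>2$. Thus

$$\sum_{z'}\frac1{1+|\psi(z)-\psi(z')|^2}\le1+C\sum_k4^kb^{-2k}\le C.$$

The repulsion is therefore at most a constant times the sum of the squared occupation numbers of the unit cubes. This is at most $C\sum_it_i^d\le Cn$.

Let $2^\nu$ be the side of the smallest dyadic cube of side at least one that contains $z+\xi$ and $z'+\xi$. Then

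$$\log(1+|\psi(z)-\psi(z')|^2)\le\tfrac{21}{20}\,d\log2^\nu+C.$$

Since $\mathbb P(\nu>k)\le2^{-k}\|z-z'\|_1$, we have $\mathbb E\log2^\nu\le\log_+|z-z'|+C$. Now (4.3) bounds the expected attraction as required. ∎

Set $s_1=\kappa^{21/20}e^{C_1+1}$. Call a state *moderate* if $E\le n\log s_1$. Every state with $E\le\inf E+n$ is moderate. By Lemma 1(a),

$$s\le s_1\quad\text{and}\quad\sum w_{ij}\le Cn\qquad\text{for moderate states.}\tag{4.4}$$

### 4.2 Local patterns

A *pattern* is a finite subset of $\mathbb R^d$ with more than $\kappa+1$ points, each of which has a unique nearest neighbor. Regarded as a data set by itself, a pattern has well-defined positive weights.

We will use the following *stability property*. The conditional distribution at a point $x_i$ with a unique nearest neighbor depends continuously on the positions of all the points. Moreover, $\beta_i$ and this distribution change by $o(1)$ if we add points whose total contribution to $\sum_je^{-\beta|x_i-x_j|^2}$ tends to zero for every fixed $\beta>0$. In both cases the reason is that the entropy, a decreasing function of $\beta$, converges pointwise to a strictly decreasing limit.

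Let $\Xi_k$ be the set of points $1,4,\dots,k^2$ on the first coordinate axis. Fix $k_0=\lfloor\kappa\rfloor+2$, and take $k_1$ from Lemma 2. Let $a_*$ be half of the smallest weight occurring in the patterns $\Xi_{k_0}$ and $\Xi_{k_1}$. Then $\Xi_{k_0}$ is a bead.

**Lemma 5.** *For all sufficiently small $\alpha$, some pattern is a cage.*

*Proof.* We work on the first coordinate axis. For $1\le u\le m$, consider the translate $\Xi_{k_1}+\tau$ together with $uk_1$ points at the origin. Let $g_u(\tau)$ be the total conditional probability that the points of the translate assign to $k_1$ specified points at the origin.

For large $\tau$ the function $g_u$ is continuous and positive. As $\tau\to\infty$ it tends to zero, and the weights within the translate tend to those of $\Xi_{k_1}$. So for small $\alpha$ there is a large $\tau_u$ for which $g_u(\tau_u)=\alpha$ and these internal weights exceed $a_*$.

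Put $\tau_0=0$, and take as parts the sets $\theta^{u}(\Xi_{k_1}+\tau_u)$ for $0\le u\le m$. Let $\theta\to\infty$. At the scale of part $u$, the earlier parts collapse to the origin and the later parts recede to infinity. By stability, the weight between any two parts tends to $\alpha$, and the internal weights have limits greater than $a_*$. Any large $\theta$ works. ∎

We now fix $\alpha$ small enough for Lemmas 2 and 5. This fixes $W$ and $\Delta$.

One more component is needed. Put $\omega=\exp(-\lambda^{4d+6})$. A **dumbbell** is a union $S$ of two disjoint beads whose mutual weight $b$ satisfies

$$\exp(-\lambda^{4d+9})\le b\le\frac{\omega}{\log^{50}n},\qquad a(S,S^c)\le\frac b{\log^{50}n}.\tag{4.5}$$

**Lemma 6.** *Suppose that $B(x,2\log^4n)\subset\Omega_n$. Let $D=\lambda^2$ for beads and cages, and $D=\lambda^{4d+10}$ for dumbbells. For each of the three types there is an event of probability at least $e^{-CD^d}$, determined by the Poisson process in $B(x,2\log^4n)$, with the following property. Together with the event of Lemma 3, it implies that the points in $B(x,D)$ form a set of that type.*

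*Proof.* Let $P$ be, respectively, $\Xi_{k_0}$, the cage pattern, or the union of $\Xi_{k_0}$ and its translate by $\lambda^{2d+4}$. Fix a small constant $\vartheta>0$. We require two things.

1. The ball $B(x,D)$ contains exactly one point within $\vartheta$ of each point of $x+P$, and no others.
2. Whenever $D\le|x'-x|\le\log^4n$, the set $B(x',|x'-x|^{1/2})\setminus B(x,D)$ contains more than $3\kappa+2$ points.

These events are independent, and the first has probability at least $e^{-CD^d}$. Each set in the second contains a ball of radius $c|z-x|^{1/2}$ about some lattice point $z\notin B(x,D)$. So the second fails with probability at most $C\sum_{r\ge D}r^{d-1}e^{-cr^{d/2}}=o(1)$.

Let $S$ index the points in $B(x,D)$. For $i\in S$ and fixed $\beta$, the outside points contribute $O(e^{-c\beta D^2}\log n)=o(1)$ to $\sum_je^{-\beta|x_i-x_j|^2}$. By stability, for small $\vartheta$ the parameters $\beta_i$ and the internal weights are as close as we wish to those of the bead or cage pattern. For the third type this applies to each copy of $\Xi_{k_0}$ separately. The weight between the two copies then lies between $\exp(-C\lambda^{4d+8})$ and $\exp(-c\lambda^{4d+8})$.

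For $j\notin S$ we have $R_j^2\le|x_j-x|$. This follows from requirement 2 if $|x_j-x|\le\log^4n$, and from Lemma 3 otherwise. For $i\in S$ we have $|x_i-x_j|\ge|x_j-x|/2$, so (4.1) gives $p_{i|j}\le e^{1-|x_j-x|/4}$. Also $p_{j|i}\le Ce^{-c|x_j-x|^2}$. Summing,

$$a(S,S^c)\le CD^de^{-D/4}\log n\le e^{-D/5}.$$

These estimates give looseness and (4.5). ∎

### 4.3 Cells and blocks

Call $x_i$ an *anchor* if exactly one other sample point lies within distance $2$ of it, and that point lies within distance $1$. For an anchor and $\beta\ge1$, Lemma 3 gives $Z_i(\beta/2)\le1+Ce^{-\beta}\log n$. Since $Z_i(\beta_i/2)\ge\sqrt\kappa>1$ by (4.2), we obtain $\beta_i\le2\lambda$. Thus

$$a_{ij}\ge\kappa^{-1}e^{-2\lambda|x_i-x_j|^2}\qquad\text{if $x_i$ is an anchor.}\tag{4.6}$$

Take three nested dyadic grids, whose cubes we call *boxes*, *cells* and *blocks*. Their sides are comparable to

$$\lambda^{2d+2},\qquad H=\exp(\lambda^{2d+1}),\qquad n^{1/(2d)},$$

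respectively. Both $H$ and $1/\omega$ are $n^{o(1)}$. A block is *interior* if it lies in $\Omega_n$.

A cell is **good** if both of the following hold.

- It contains at least $\log^2n$ beads and at least $\log^2n$ cages, all disjoint.
- Any two of its sample points are joined, within the cell, by a path of bonds of weight at least $\omega$.

**Proposition 7.** *With high probability:*

(a) *Every cell contains at most $CH^d$ points, and every block at most $C\sqrt n$.*

(b) *In every interior block, all but a fraction $\log^{-10}n$ of the cells are good.*

(c) *The bonds between different blocks have total weight at most $n^{1-1/(2d)+o(1)}$.*

(d) *There are at least $n^{1-\delta}$ disjoint dumbbells, and no dumbbell meets a good cell.*

*Proof.* Part (a) follows from the Poisson tail bound.

For (b), place $\lfloor(H/\log^5n)^d\rfloor$ disjoint balls of radius $2\log^4n$ in a cell. Use half of them for the bead event of Lemma 6 and half for the cage event. Each event has probability at least $\exp(-C\lambda^{2d})$. So, except with probability $1/n$, at least $\log^2n$ events of each kind occur.

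A box contains an anchor at distance more than $2$ from its boundary, except with probability $\exp(-c\lambda^{d(2d+2)})$. If every box of the cell does so, then (4.6) shows that each of these anchors has a bond of weight at least $\omega$ to every point of its own box and of the adjacent boxes.

Together these conditions fail for a given cell with probability at most $\log^{-11}n$. They are independent from cell to cell, and on the event of Lemma 3 they imply that the cell is good. A block has $n^{1/2-o(1)}$ cells, so Chernoff's bound proves (b).

For (c), at most $n^{1-1/(2d)+o(1)}$ points lie within $\log^3n$ of a face of a block, and each of them assigns total conditional probability one. By (4.1) and Lemma 3, bonds longer than $\log^3n$ have total weight $o(1)$.

For (d), apply Lemma 6 in $n^{1-o(1)}$ disjoint balls. Each succeeds independently with probability $n^{-o(1)}$, so Chernoff's bound gives the count. No bond of weight $\omega$ or more leaves a dumbbell, so a dumbbell cannot meet a good cell. ∎

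By (a), (b) and the regularity of $\partial\Omega$, all but $Cn/\log^{10}n$ points lie in good cells of interior blocks. We assume the conclusions of Proposition 7 from now on.

## 5 Existence of wells and local minimizers

Our main comparison tool confines a configuration to a box. It lengthens no bond and creates little repulsion.

**Lemma 8.** *Let $1\le\ell\le n$ and $s\ge1/n$. There is a random 1-Lipschitz map $\Phi:\mathbb R^m\to[0,2\ell]^m$ such that:*

(a) *on any given set of diameter $r$, it is an isometry with probability at least $1-Cr/\ell$;*

(b) *for $y,y'\in\mathbb R^m$ and $w=(s+|y-y'|^2)^{-1}$,*

$$\mathbb E\,\frac1{s+|\Phi(y)-\Phi(y')|^2}\le w+\frac{C\log n}\ell\Big(\sqrt w+\frac1\ell\Big).$$

*Proof.* Let $\Theta(t)=\operatorname{dist}(t,2\mathbb Z)$, acting on vectors coordinatewise. Take independent uniform random elements $O\in O(m)$, $\Lambda\in[\ell,2\ell]$ and $\theta\in[0,2]^m$. Define

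$$\Phi(y)=\Lambda\,\Theta(\Lambda^{-1}Oy+\theta).$$

This map folds space along a random grid of hyperplanes. It is 1-Lipschitz, and (a) is immediate.

For (b), assume that $r=|y-y'|>0$. Put $t=\Lambda^{-1}O(y-y')$ and $\varrho=\min(1,r/\ell)$. The vector $t$ lies in the ball of radius $r/\ell$ and has density at most $C(\ell/r)^m$. Counting preimages shows that $\Theta(t)$ lies in $[0,\varrho]^m$ and has density at most $C\varrho^{-m}$.

Let $\xi_k=|\Phi_k(y)-\Phi_k(y')|/\Lambda$. Given $O$ and $\Lambda$, these coordinates are independent. With probability $1-\Theta(t_k)$ we have $\xi_k=\Theta(t_k)$, and otherwise $\xi_k$ is uniform on $[0,\Theta(t_k)]$. So the conditional law of $\xi_k$ is dominated by the sum of a unit mass at $\Theta(t_k)$ and Lebesgue measure on $[0,\varrho]$.

Expand the product of these bounds, and average over $O$ and $\Lambda$. Every term with a Lebesgue factor has density at most $C\varrho^{1-m}$ on $[0,\varrho]^m$. If $r>\ell$, so does the remaining term $\xi=\Theta(t)$. If $r\le\ell$, that term has $\Lambda|\xi|=r$ and contributes $w$. Since $\Lambda\ge\ell$, Lemma 1(d) bounds the expectation by

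$$w+\frac{C\varrho\log n}{s+\ell^2\varrho^2},$$

which implies (b). ∎

A **stapling** is a family of at most $n/\log^3n$ disjoint staples. A state is *admissible* if its restriction to each staple lies in $W$. Let $E_*$ be the infimum of $E$ over admissible states, and define

$$\mathcal N=\{\text{admissible states with }E<E_*+\Delta/2\},\qquad\mathcal W=\big\{Y:\big(\sqrt{s(Y)}\,Y,\,s(Y)\big)\in\mathcal N\big\}.$$

We call $\mathcal W$ the *well* of the stapling.

**Theorem 9.** *There is $\kappa_0$, depending only on $\mu$, such that for large $n$ every stapling has the following properties.*

(a) *$E_*\le\inf E+n/\log n$.*

(b) *The well $\mathcal W$ is a nonempty union of connected components of $\{\mathrm{KL}<\gamma\}$, for some $\gamma\le\inf\mathrm{KL}+2/\log n$.*

(c) *If $\kappa\ge\kappa_0$, then $\mathcal W$ contains a local minimizer of $\mathrm{KL}$.*

*Proof.* (a) Take a state within $1$ of the infimum, and raise $s$ by $1/n$. By (4.4) and Lemma 1(c), this costs $O(1)$. Apply Lemma 8 with $\ell=n$. Since $\sum\sqrt{w_{ij}}\le Cn^{3/2}$, some realization of $\Phi$ costs at most $C\sqrt n\log n$.

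Now put each staple in a fixed configuration from $W$ with distinct points. Place it within $Cn^2$ of the origin and at distance at least $n$ from all other points. The bonds touching a staple have bounded total weight, and $s\ge1/n$. So each staple costs at most $C\log n$, which proves (a).

(b) By (a), the states in $\mathcal N$ are moderate. Suppose that one of them has a staple $G$ on $\partial W$. Replace the configuration of $G$ by the one given by Lemma 2(b). Among $n+1$ sites spaced $3n$ apart along a ray starting at $G$, one has distance at least $3n/2$ from all embedded points. Move $G$ to that site.

The new state is admissible, and $E_G$ has dropped by at least $\Delta$. The repulsion between $G$ and the other points is now $O(1/n)$. The bonds touching $G$ whose attraction is not counted in $E_G$ have total weight at most $2\log^{-2}n$. By Lemma 1(b) and (4.4), their attraction has risen by $O(1/\log n)$. The new energy is below $E_*$, a contradiction.

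Thus no constraint is active on $\mathcal N$, and $\mathcal N$ is open. It is also relatively closed in $\{E<E_*+\Delta/2\}$. Define $\gamma$ by $n\gamma+E_0=E_*+\Delta/2$. By (2.1), $\mathcal W$ is open and relatively closed in $\{\mathrm{KL}<\gamma\}$, and (a) gives the bound on $\gamma$. If $(\sqrt s\,Y,s)\in\mathcal N$, then moving $s$ to $s(Y)$ with $Y$ fixed does not increase $E$. This path stays in $\mathcal N$, so $Y\in\mathcal W$.

(c) In this part all constants are independent of $\kappa$. We claim that if $\kappa$ is large, then every moderate state with $s\le1$ satisfies

$$\partial_sE=\sum a_{ij}w_{ij}-\sum w_{ij}^2<0.$$

Suppose not. By Cauchy–Schwarz and Lemma 4,

$$\sum w_{ij}^2\le\sum a_{ij}w_{ij}\le\sum a_{ij}^2\le C_1n/\kappa.\tag{5.1}$$

In particular $\sum a_{ij}\log_+(\kappa w_{ij})\le C_1n$. Since the state is moderate,

$$\sum a_{ij}\log_+\frac1{\kappa w_{ij}}\le n\Big(\frac1{20}\log\kappa+C\Big).$$

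By Markov's inequality, the bonds of embedded length at most $r=C\kappa^{11/20}$ have total weight at least $n/2$. By Cauchy–Schwarz and Lemma 4, there are at least $c\kappa n$ such bonds.

Tile $\mathbb R^m$ by cubes of side $r'=C'\kappa^{11/20-1/m}$, with occupation numbers $N_Q$. For any fixed $C'\ge1$ and large $\kappa$ we have $1\le r'\le r$. The number of pairs within distance $r$ is then at most $C(r/r')^m\sum_QN_Q^2$. Choosing $C'$ large gives $\sum_QN_Q^2\ge3n$, so at least $n$ pairs share a cube. As $s\le1$ and $m\le3$,

$$\sum w_{ij}^2\ge cn(r')^{-4}\ge cn\kappa^{-13/15}.$$

This contradicts (5.1) for $\kappa\ge\kappa_0$, proving the claim.

Raising $s$ with $y$ fixed preserves admissibility. By the claim, we may therefore compute $E_*$ over $1\le s\le s_1$. On this range all terms of $E$ are nonnegative. Since all weights are positive, the sublevel sets are compact modulo translations. Hence $E_*$ is attained. The minimizer lies in the open set $\mathcal N$, so it is an unconstrained local minimizer of $E$. Now apply (2.1). ∎

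## 6 Universality of local minimizers

Fix a measurable partition $\Omega_1,\dots,\Omega_J$ of $\Omega$, with $J\ge2$ and $\mu_g=\mu(\Omega_g)>0$. Fix distinct points $z_1,\dots,z_J\in\mathbb R^m$. We construct a stapling whose well sends $\Omega_g$ to $z_g$, up to a similarity.

The idea is as follows. Two point-like groups of sizes $n_g$ and $n_h$, joined by weight $A_{gh}$ and placed at distance $r$, have interaction energy $A_{gh}\log r^2+n_gn_h/r^2$. This is minimized at $r^2=n_gn_h/A_{gh}$. We use staples both to make each group point-like and to set the weights $A_{gh}$.

The relevant scales are

$$A=n^{1-8\delta},\qquad M=A\log^{20}n,\qquad L=\frac n{\sqrt A}=n^{1/2+4\delta},\qquad R=\frac L{\log^2n},\qquad\ell=n^{1/2+3\delta}.$$

### 6.1 Construction of the stapling

**Bodies.** Give each block the *type* $g$ for which $n^{1/d}\Omega_g$ fills the largest volume in it. By the Lebesgue differentiation theorem and Markov's inequality, with high probability all but $o(n)$ of the points with $X_i\in\Omega_g$ lie in blocks of type $g$. With high probability there are also $(\mu_g+o(1))n$ points of type $g$. We assume both facts.

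For each $g$, merge $\lceil n^{1/2-6\delta}\rceil$ interior blocks of type $g$ into a *hub*. The other interior blocks are *satellites*, and their number is $K\asymp\sqrt n$. The hubs, the satellites and the non-interior blocks, regarded as sets of indices, are called *bodies*.

**Internal staples.** In each hub or satellite, label the good cells by $\mathbb Z/N\mathbb Z$, where $N$ is their number. For every $u$ and every integer $0\le q<\log_2N$, staple an unused bead of cell $u$ to an unused cage of cell $u+2^q$. Reserve one further cage in each good cell as its *port*.

**Links.** To *link* two bodies, take an unused dumbbell and staple one of its beads to an unused port of each body. Transfer each bead to the body containing its port, and give it that body's type. The weight of the link is the number $b$ in (4.5). Add links one at a time until:

- each satellite has link weight in $[M/K,\,M/K+1]$ to the hub of its type;
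- the hubs of types $g\ne h$ have mutual link weight in $[A_{gh},A_{gh}+1]$, where

$$A_{gh}=\frac{A\mu_g\mu_h}{|z_g-z_h|^2}=\frac{(n\mu_g)(n\mu_h)}{L^2|z_g-z_h|^2}.$$

Each link has weight $n^{-o(1)}$. So a satellite needs $n^{1/2-8\delta+o(1)}$ of its $n^{1/2-o(1)}$ ports, and a hub needs $n^{1-8\delta+o(1)}$ of its $n^{1-6\delta-o(1)}$ ports. Proposition 7(d) supplies enough dumbbells. The total number of staples is $O(nH^{-d}\log n)$, so they form a stapling.

Every staple lies within one body. Hence translating bodies independently preserves admissibility. By Proposition 7(a), the bodies $V$ satisfy

$$\sum_V|V|^2\le Cn^{3/2}+Cn^{2-12\delta}\le Cn^{2-12\delta}.\tag{6.1}$$

The links have total weight at most $CM$. By Proposition 7(c) and (4.5), all other bonds between different bodies have total weight at most

$$n^{1-1/(2d)+o(1)}+\frac{CM}{\log^{50}n}\le\frac A{\log^{20}n}.\tag{6.2}$$

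### 6.2 The shape of the well

Let $Y$ be any element of the well of this stapling. Put $y=\sqrt{s(Y)}\,Y$ and $s=s(Y)+1/n$. By Lemma 1(c), the state $(y,s)$ is admissible and moderate, it has $s\ge1/n$, and

$$\text{no admissible change of $y$ lowers $E(y,s)$ by more than $C$.}\tag{6.3}$$

All estimates below are uniform in $Y$. We first show that each body behaves like a point.

**Lemma 10.** *There are centers $c_V\in\mathbb R^m$ with the following property. Call $i\in V$ tame if $|y_i-c_V|\le n^{-\delta/2}L$, and call a link tame if all points of its dumbbell are tame. Then all but $Cn/\log^{10}n$ points are tame, and the links that are not tame have total weight at most $A/\log^{20}n$.*

*Proof.* Call a bond *long* if its ends lie in the same body and $|y_i-y_j|>10\ell$. We begin by bounding the weight of the long bonds.

Apply the map $\Phi$ of Lemma 8. Call a staple *cut* if $\Phi$ is not an isometry on it. Restore each cut staple to its original shape, and regard it as a separate piece. What remains of each body is also a piece. Translate the pieces so that they are at mutual distance at least $n$ and lie in a ball of radius $Cn^2$. The resulting state is admissible. Its energy differs from the original as follows.

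- The bonds between different bodies cost at most $CM\log n$.
- The bonds touching cut staples have expected total weight at most $Cn/\ell$, and cost at most $C\log n$ per unit weight.
- No other bond is lengthened. Each remaining long bond gains at least its weight, because $1/w_{ij}$ falls from at least $100\ell^2$ to at most $13\ell^2$.
- The repulsion between pieces is at most $1$, and the repulsion within each staple is unchanged.

By Lemma 8(b), Cauchy–Schwarz, (4.4) and (6.1), the remaining repulsion rises in expectation by at most

$$\frac{C\log n}\ell\sum_V\sum_{\{i,j\}\subset V}\Big(\sqrt{w_{ij}}+\frac1\ell\Big)\le\frac{C\log n}{\ell}\Big(n^{3/2-6\delta}+\frac{n^{2-12\delta}}\ell\Big)\le Cn^{1-9\delta}\log n\le A.$$

It now follows from (6.3) that the long bonds have total weight at most $CM\log n$.

Call a good cell *broken* if it contains a long bond of weight at least $\omega$. The hubs and satellites contain at most $CM\omega^{-1}\log n$ broken cells. The image of an unbroken good cell has diameter at most $CH^d\ell$.

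Consider a hub or satellite $V$ with $N$ good cells, of which $N'$ are broken. Join cell $u$ to cell $v$ by adding, in increasing order, the powers of two in the binary expansion of $v-u\in\{0,\dots,N-1\}$. Consecutive cells on this path are stapled together.

Let $u$ and $v$ be independent and uniform. Given $v-u$, each cell on the path is uniform. So the path meets a broken cell with probability at most $(\log_2N+2)N'/N$. Hence there is an initial cell $u_0$ whose paths to all but $CN'\log n$ cells avoid the broken cells. Call the exceptional cells *lost*, and let $c_V$ be the image of any point of $u_0$.

Staples have bounded diameter. So every point of a good cell that is not lost, and of a bead stapled to its port, lies within $CH^d\ell\log n\le n^{-\delta/2}L$ of $c_V$. The centers of non-interior blocks may be chosen arbitrarily.

In total, at most $CM\omega^{-1}\log^2n$ cells are lost. They contain at most $n^{1-8\delta+o(1)}$ points, which together with Proposition 7 gives the first claim. Each lost cell carries at most one link, of weight at most $\omega/\log^{50}n$. These links have total weight at most $CM/\log^{48}n\le A/\log^{20}n$. ∎

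Call a bond between different bodies *residual* unless it joins the two beads of a tame link. By (6.2) and Lemma 10,

$$\text{the residual bonds have total weight at most }2A/\log^{20}n.\tag{6.4}$$

Let $o_g$ be the center of the hub of type $g$. We next show that the satellites stay near their hubs.

**Lemma 11.** *For each $g$, all but $Cn/\log^{10}n$ points of type $g$ lie within $11R$ of $o_g$.*

*Proof.* By (6.4), at most $K/\log^{10}n$ satellites touch residual weight greater than $M/(K\log^2n)$. It suffices to show that every other satellite $V$ of type $g$ has $D:=|c_V-o_g|<10R$.

Suppose that $D\ge10R$. Translate $V$ by $o_g-c_V+v$, where $v$ is uniform in $B(0,R)$. The tame links of $V$ have weight at least $M/(2K)$. On their bonds, $w_{ij}^{-1/2}$ falls by a factor of at least $D/(2R)$. This gains at least

$$\frac MK\log\frac D{2R}.$$

By Lemma 1(b), the residual bonds cost at most

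$$\frac{2M}{K\log^2n}\log(1+2\sqrt nD)\le\frac{CM}{K\log n}\log\frac D{2R}.$$

By Lemma 1(d), the expected new repulsion between $V$ and the other points is at most

$$\frac{Cn^{3/2}\log n}{R^2}\le\frac{CA\log^5n}K=o(M/K).$$

The expected net gain is at least $M/(2K)$, which tends to infinity. This contradicts (6.3). ∎

**Proposition 12.** *For all $g\ne h$, we have $|o_g-o_h|=(1+o(1))\,L|z_g-z_h|$.*

*Proof.* Translate all bodies of type $g$ by $Lz_g-o_g+v_g$, where the $v_g$ are independent and uniform in $B(0,R)$. Only the terms between different types change. Put $D=\max_{g,h}|o_g-o_h|$. By (6.4) and Lemma 1(b), the residual bonds cost at most

$$o(A)\big(1+\log_+(D/L)\big).\tag{6.5}$$

Fix $g<h$. Let $I_{gh}$ be the attraction of the tame links between the two hubs, plus all the repulsion between the two types. These tame links have total weight $A'_{gh}=(1+o(1))A_{gh}$. Write

$$L_{gh}=L|z_g-z_h|,\qquad\tau_{gh}=|o_g-o_h|^2/L_{gh}^2.$$

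After the move, the tame links have length $(1+o(1))L_{gh}$. So do all pairs of types $g$ and $h$ that avoid the exceptional points of Lemma 11. By Lemma 1(d), the pairs involving exceptional points have expected repulsion at most

$$\frac{Cn^2}{\log^{10}n}\cdot\frac{\log n}{R^2}=o(A).$$

The definition of $A_{gh}$ therefore gives

$$\mathbb E\,I_{gh}^{\rm new}\le A'_{gh}\log L_{gh}^2+A_{gh}+o(A).$$

To estimate the old value, we distinguish two cases.

*Case 1: $|o_g-o_h|<L/\log n$.* The old repulsion is at least $cA\log^2n$. The old attraction is at least $-CA\log n$, since $s\ge1/n$. So the expected gain in $I_{gh}$ is at least $cA\log^2n$.

*Case 2: $|o_g-o_h|\ge L/\log n$.* Now $R=o(|o_g-o_h|)$. Before the move, the tame links and the non-exceptional pairs have length $(1+o(1))|o_g-o_h|$. So the expected gain is at least

$$A'_{gh}\Big(\log\tau_{gh}+\frac{1-o(1)}{\tau_{gh}}-1-o(1)\Big).\tag{6.6}$$

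In either case the gain is at least $-o(A)$. By (6.3), the sum of the gains is at most $C$ plus the quantity (6.5). If $D/L$ exceeds a suitable constant, a pair attaining $D$ gains at least $cA\log(D/L)$, which is impossible. Hence $D=O(L)$, and every gain is $o(A)$.

This excludes Case 1. In Case 2, (6.6) first confines $\tau_{gh}$ to a compact subset of $(0,\infty)$, and then forces $\varphi(\tau_{gh})=o(1)$. Thus $\tau_{gh}\to1$. ∎

### 6.3 The main result

A *similarity* of $\mathbb R^m$ is an isometry composed with a positive dilation. It does not change the appearance of a plot.

**Theorem 13.** *Assume (I)–(III). Let $f:\Omega\to\mathbb R^m$ be any measurable map, and let $\varepsilon>0$. With probability tending to one as $n\to\infty$, there exist $\gamma\le\inf\mathrm{KL}+2/\log n$ and a connected component $\mathcal U$ of $\{\mathrm{KL}<\gamma\}$ with the following properties.*

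(a) *For every $Y\in\mathcal U$ there is a similarity $T$ such that*

$$\#\{i:\ |T(Y_i)-f(X_i)|>\varepsilon\}\le\varepsilon n.$$

(b) *The set $\mathcal U$ is open, and the gradient flow of $\mathrm{KL}$ started in $\mathcal U$ never leaves it.*

(c) *If $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\mu$, then $\mathcal U$ contains a local minimizer of $\mathrm{KL}$.*

*Proof.* Choose a simple function $\sum_gz_g\mathbf 1_{\Omega_g}$ that is within $\varepsilon/2$ of $f$ outside a set of measure less than $\varepsilon/2$. We may assume that $J\ge2$, that the $z_g$ are distinct, and that each $\mu_g$ is positive. With high probability, fewer than $\varepsilon n/2$ sample points fall in the exceptional set.

Form the stapling of Section 6.1. Let $\mathcal U$ be a component of its well, chosen to contain a local minimizer when $\kappa\ge\kappa_0$. Theorem 9 gives (c) and the bound on $\gamma$. Part (b) holds for every component of an open sublevel set.

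Let $Y\in\mathcal U$. By Proposition 12, the mutual distances of the points $o_g/L$ converge to those of the points $z_g$. A finite configuration is determined up to isometry by its distances. By compactness, some isometry therefore takes $o_g/L$ to $z_g+o(1)$ for all $g$. By Lemma 11, the same isometry takes $y_i/L$ to $z_g+o(1)$ for all but $o(n)$ of the indices with $X_i\in\Omega_g$. Since $y$ is a dilation of $Y$, this proves (a). ∎

**Corollary 14.** *Assume (I)–(III) and $\kappa\ge\kappa_0$. For every coupling $\pi\in\Pi(\mu)$ there are embeddings $Y^n$ and similarities $T_n$ such that*

$$\frac1n\sum_{i=1}^n\delta_{(X_i,\,T_n(Y_i^n))}\longrightarrow\pi\qquad\text{weakly, in probability,}$$

*and, with high probability, $Y^n$ is a local minimizer with $\mathrm{KL}(Y^n)\le\inf\mathrm{KL}+2/\log n$.*

*Proof.* Couplings induced by simple maps are weakly dense in $\Pi(\mu)$. To see this, round the second coordinate to a finite set and partition $\Omega$ into sets of small diameter. Then split each of these sets in the proportions prescribed by $\pi$, which is possible because $\mu$ has no atoms.

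For a coupling induced by a simple map, the claim follows from Theorem 13 and the law of large numbers. A diagonal argument in the Prokhorov metric gives the general case. ∎

**Example 15.** Let $\kappa\ge\kappa_0$. Each of the following is drawn, in the sense of Theorem 13, by a nearly optimal local minimizer.

- *False clusters.* For uniform data on a square, any finite measurable partition appears as a family of tight, well-separated clusters in any prescribed arrangement.
- *Lost clusters.* For data on two separated squares, the two squares can be superimposed.
- *Spaghetti.* For uniform data on a segment, as in [9, 14], the plot can follow any curve, with any prescribed breaks and crossings.
- *Noise.* Taking $\pi$ to be a product measure gives plots that are asymptotically independent of the data.

## 7 Failure of universality in high embedding dimension

Cages exist because $|y|^{-2}$ is strictly subharmonic away from the origin when $m\le3$. For $m\ge5$ the sign is reversed, and this constrains every local minimizer.

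**Proposition 16.** *Let $m\ge5$. For any data, any local minimizer $Y$ of $\mathrm{KL}$, and any set $S$ of indices,*

$$\sum_{i\in S,\,j\notin S}q_{ij}^2\le\Big(\frac m{m-4}\Big)^2\sum_{i\in S,\,j\notin S}p_{ij}^2.$$

*Proof.* Let $(y,s)$ be the corresponding local minimizer of $E$. Then $w_{ij}=2nq_{ij}$ and $a_{ij}=2np_{ij}$. For $w(v)=(s+|v|^2)^{-1}$, the Laplacians satisfy

$$\nabla^2\log(1/w)=2mw-4|v|^2w^2\le2mw,\qquad\nabla^2w=-2mw^2+8|v|^2w^3\le-2(m-4)w^2.$$

Translate the points of $S$ by a common vector. At a local minimizer, the Laplacian of $E$ in this vector is nonnegative. Summing over the bonds leaving $S$, we obtain $(m-4)\sum w_{ij}^2\le m\sum a_{ij}w_{ij}$. Cauchy–Schwarz completes the proof. ∎

**Theorem 17.** *Assume (I) and (II), let $m\ge5$, and let $\Omega$ be the union of two cubes with disjoint closures. With high probability, every local minimizer of $\mathrm{KL}$ maps the samples from the two cubes to two sets whose diameters are $o(1)$ times the distance between them. In particular, Corollary 14 fails for $m\ge5$.*

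*Proof.* Let $(y,s)$ be a local minimizer of $E$. By (2.1), $s\le n$. By (4.1) and Lemma 3, each bond between the cubes has weight at most $\exp(-cn^{2/d}/\log^4n)$. Proposition 16 then shows that the two images are at distance at least $\exp(n^{1/d})$.

Tile each rescaled cube by cubes of side comparable to $\log^2n$. With high probability every tile contains an anchor. By (4.6), the sample in each cube is then connected by bonds of weight at least $e^{-\log^5n}$.

Suppose that one image has diameter $D\ge\sqrt n$, attained in the unit direction $\mathbf e$. Project all $n$ points onto this direction. Between the two ends of the diameter there is a gap of length at least $D/n$. Let $S$ index the points beyond the gap. Stationarity under translation of $S$ gives

$$\sum_{i\in S,\,j\notin S}a_{ij}w_{ij}\,(y_i-y_j)\cdot\mathbf e=\sum_{i\in S,\,j\notin S}w_{ij}^2\,(y_i-y_j)\cdot\mathbf e.$$

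All terms are positive. Some bond of weight at least $e^{-\log^5n}$ crosses the gap and has both ends in the chosen image. So the left side is at least $e^{-\log^5n}/(2nD)$. The right side is at most $n^2(n/D)^3$. Hence $D^2\le2n^6e^{\log^5n}$, and $D=o(\exp(n^{1/d}))$. ∎

The embedding dimensions $m=1$ and $m=4$ are not settled here, and neither is the case of a perplexity that grows with $n$.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

[2] S. Arora, W. Hu and P. Kothari. An analysis of the t-SNE algorithm for data visualization. *COLT*, 2018.

[3] A. Auffinger and D. Fletcher. Equilibrium distributions for t-distributed stochastic neighbour embedding. arXiv:2304.03727.

[4] N. Bergam, S. Snoeck and N. Verma. t-SNE exaggerates clusters, provably. arXiv:2510.07746.

[5] T. T. Cai and R. Ma. Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. *JMLR*, 2022.

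[6] J. Calder, Z. Huang, R. Murray and A. Pickarski. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041.

[7] T. Chari and L. Pachter. The specious art of single-cell genomics. *PLoS Comput. Biol.*, 2023.

[8] S. Earnshaw. On the nature of the molecular forces which regulate the constitution of the luminiferous ether. *Trans. Camb. Phil. Soc.*, 1842.

[9] N. Haridas and R. Murray. On the abundance of critical points of the t-SNE energy. arXiv:2609.04379.

[10] S. Jeong and H.-T. Wu. Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold. arXiv:2401.17675.

[11] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[12] D. Kobak and G. Linderman. Initialization is critical for preserving global data structure in both t-SNE and UMAP. *Nature Biotechnology*, 2021.

[13] R. Li and E. Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295.

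[14] G. Linderman and S. Steinerberger. Clustering with t-SNE, provably. *SIAM J. Math. Data Sci.*, 2019.

[15] L. van der Maaten and G. Hinton. Visualizing data using t-SNE. *JMLR*, 2008.

[16] R. Murray and A. Pickarski. Large data limits and scaling laws for tSNE. Preprint, 2024.

[17] F. Nazarov and M. Sodin. On the number of nodal domains of random spherical harmonics. *Amer. J. Math.*, 2009.

[18] M. Wattenberg, F. Viégas and I. Johnson. How to use t-SNE effectively. *Distill*, 2016.

[19] Z. Yang, Y. Chen and J. Corander. T-SNE is not optimized to reveal clusters in data. arXiv:2110.02573.

[20] Z. Yang, J. Peltonen and S. Kaski. Optimization equivalence of divergences improves neighbor embedding. *ICML*, 2014.
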